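\documentclass[preprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator\erf{erf}
\DeclareMathOperator\Capa{Cap}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Variational Transfer Functions for Mean-Driven and High-Conductance Integrate-and-Fire Neurons with Finite Timescales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field theories of spiking networks need the firing rate of one neuron as a function of its input. When several conductances with different time constants act nonlinearly on the voltage, this transfer function is normally fitted or taken from an uncontrolled closure. We prove that in two regimes it is the exact value of a quadratic minimization problem, for any number of channels and any synaptic time constants. In the first regime, the conductances are a reversible Markov process and the voltage drift stays between two positive constants from reset to threshold. The rate and its inverse then obey minimum principles. The rate is also a Stieltjes function of the squared synaptic timescale, so it falls monotonically from the noiseless to the adiabatic value as all synapses are slowed together at fixed stationary law. For drifts of either sign, the method gives an upper bound. The second regime is the transition region of the Poisson-driven neuron in the high-conductance limit, with a nonzero dead time and a single voltage bottleneck. There the rate converges to a Gaussian capacity, of the same form for ohmic and NMDA channels, for which we give explicit bounds and asymptotics. The Fox formula with an absorbing threshold misses the weak-noise correction in the first regime and the leading order in the second. For subthreshold drive with comparable membrane and synaptic time constants, we obtain only the upper bound.
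\end{abstract}

\maketitle

\section{Introduction}

A cortical neuron is driven by thousands of synapses whose kinetics range from about one millisecond to about one hundred. Theories of cortical activity compress this input into a few statistics, and compress the neuron into a transfer function that returns its firing rate. What such a theory says about attractors and phase transitions depends on that function.

For white noise the voltage is a one-dimensional diffusion, and the rate is an explicit integral \cite{AmitBrunel}. Each filtered conductance adds a dimension. Expansions are known for fast synapses \cite{BrunelSergi,Fourcaud,Oleskiw} and for slow ones \cite{MBP04,MBP05}. At intermediate timescales there are exact solutions for two-state noise \cite{Droste}, and an exact integral equation for the linear neuron with one additive Gaussian input \cite{Vreeswijk}. These use either the two-state structure or an explicit propagator, and neither is available for several nonlinear channels.

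Becker and Idiart \cite{Becker} treated that general case with the effective Fokker-Planck equation of Fox \cite{Fox}. They aimed at a transfer function with no fitted parameters and no expansion in the synaptic time constants. Their results follow simulations over a wide range, but the closure has no error estimate and does not determine its own boundary conditions. The errors are largest in the transition from silence to firing. At strong inhibition their additive theory predicts a sharp step that the simulations do not show.

Transport theory has met a similar difficulty. The effective diffusivity of a tracer in a flow has no closed form, but it has exact variational principles and a Stieltjes representation. Both come from splitting an operator into a positive part and a skew-adjoint part \cite{Avellaneda,Fannjiang,Cherkaev}, and we borrow this technique. What makes it applicable is that one integration in the voltage turns a reversible noise generator into a skew-adjoint operator, while the drift becomes the positive part.

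In this work we obtain two exact descriptions of the transfer function.

The first is for reversible conductances and a drift bounded between positive constants. Theorem~\ref{t:var} gives minimum principles for the rate and for its inverse. Theorem~\ref{t:st} shows that slowing all synapses together, at fixed stationary law, cannot raise the rate, whatever the nonlinearity. A downward frequency shift was known for phase oscillators at second order in weak noise \cite{Galan,Nakao}, and monotonicity in the speed of the environment was known for special loss systems \cite{Fond,Du}. Theorem~\ref{t:up} states what remains true for Gaussian conductances, where the drift takes both signs.

The second is for the original Poisson input in the high-conductance limit, given a nonzero dead time and a single voltage bottleneck. Theorems~\ref{t:ohm} and \ref{t:nmda} show that in the transition region the rate converges to a capacity, which is studied in Theorems~\ref{t:cap} and \ref{t:ev}. The adiabatic approximation for this state \cite{MBP05} treats the conductances as frozen during an interspike interval. The capacity allows any ratio between the dead time and each synaptic time constant.

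\section{General model}

We use the neuron of Ref.~\cite{Becker}, written as
\begin{equation}\label{model}
\frac{dV}{dt}=F(V,g(t)),\qquad F(V,g)=-\frac{V-E_L}{\tau_L}+\sum_{i=1}^n g_if_i(V),
\end{equation}
where $f_i(V)=s_i(V)(E_i-V)/\tau_L$. The gating functions $s_i$ are nonnegative, bounded and locally Lipschitz. A channel is ohmic if $s_i\equiv1$. On reaching the threshold $\theta$ the neuron spikes, waits a time $\tau_r\ge0$, and restarts from $V_r<\theta$. With nonnegative conductances, $V$ stays at or above $E_{\min}=\min(V_r,E_L,E_1,\dots,E_n)$.

In the Poisson model the $g_i$ are independent. Each jumps by $w_i>0$ at rate $\lambda_i$, the total presynaptic rate, and decays with time constant $\tau_i$. Its stationary mean is $\mu_i=w_i\lambda_i\tau_i$ and its variance is $\sigma_i^2/2$, where $\sigma_i^2=w_i^2\lambda_i\tau_i$. We set
\begin{equation}\label{stats}
\begin{aligned}
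W(V)&=\E F(V,g), & \sigma(V)^2&=\tfrac12\sum_i\sigma_i^2f_i(V)^2,\\
z(V)&=-W(V)/\sigma(V), & c_i(V)&=\sigma_i^2f_i(V)^2/[2\sigma(V)^2].
\end{aligned}
\end{equation}
Thus $c_i$ is the share of channel $i$ in the variance of the drift.

The conductances are always stationary and the neuron starts at $V_r$. If $N(t)$ is the number of spikes up to time $t$, the rate is $\nu=\lim_{t\to\infty}\E N(t)/t$. Where we do not show that this limit exists, our statements hold for both the upper and the lower limit. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The letters $c$ and $C$ denote positive constants.

\section{Mean-field analysis}

\subsection{Conductance}

The diffusion approximation replaces the Poisson input by
\begin{equation}\label{OU}
\tau_i\frac{dg_i}{dt}=-g_i+\mu_i+\sqrt{\tau_i}\,\sigma_i\xi_i(t),
\end{equation}
with independent white noises $\xi_i$. The property of \eqref{OU} that we need is reversibility.

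In this section, $g(t)$ is any stationary reversible Markov process in $\mathbb R^n$ whose paths are right-continuous with left limits. Its law is $\pi$, and $\langle\cdot\rangle$ is the average over $\pi$. Its generator $L$ is self-adjoint on $L^2(\pi)$, and we assume that only the constants solve $Lu=0$. Besides \eqref{OU}, this covers square-root diffusions and finite pools of two-state receptors, each channel having its own time constant. Poisson shot noise is not reversible, and we return to it in Secs.~\ref{s:ohm} and \ref{s:nmda}.

\subsection{Membrane Potential}

Unless \eqref{model} is mentioned, $F$ may be any continuous function that is Lipschitz in $V$ on bounded sets and has $\langle\max_{[V_r,\theta]}|F|\rangle<\infty$. This includes additive noise and quadratic or exponential spike currents.

We call $F$ \emph{mean-driven} if it is positive on $[V_r,\theta]\times\operatorname{supp}\pi$. We call it \emph{regular} if, on that set, it lies between two positive constants and is Lipschitz in $V$ uniformly in $g$. For a regular drift, measurability in $g$ may replace continuity.

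A mean-driven neuron travels around a circle of length $\ell=\theta-V_r+\tau_r$. The circle consists of the voltage interval followed by a refractory arc, on which we put $F=1$. Let $x_t$ be the position, lifted to the real line. The spike count differs from $(x_t-x_0)/\ell$ by at most one.

We will use the following form of Fekete's lemma. If $d$ is locally bounded and $|d(t+s)-d(t)-d(s)|\le1$, then $d(t)/t$ has a limit $\nu$ and
\begin{equation}\label{fekete}
|d(t)-\nu t|\le1 .
\end{equation}
The flow of a mean-driven neuron preserves order and commutes with translation by $\ell$. The displacements of two solutions with the same input therefore differ by at most $\ell$. By stationarity, \eqref{fekete} applies to $d(t)=\E(x_t-x_0)/\ell$. Hence the rate exists, does not depend on $x_0$, and converges along any sequence of models for which $d(t)$ converges for every $t$.

\subsection{Variational Principle}

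Let $\mathcal H$ be the real space $L^2(dx\otimes\pi)$, with inner product $(p,q)=\oint\langle pq\rangle\,dx$. A stationary density $p$ relative to $dx\otimes\pi$ and its current $j$ satisfy $\partial_xj=Lp$ and $j=Fp$. We keep the first equation and relax the second.

A \emph{flow} is a pair $p,j\in\mathcal H$, of any sign, with $\partial_xj=Lp$. This means that their Fourier coefficients in $x$ satisfy $p_k\in D(L)$ and $ikj_k=Lp_k$ for all $k\in(2\pi/\ell)\mathbb Z$. The equation at $k=0$ shows that the \emph{mass} $m=\oint p\,dx$ does not depend on $g$. The other equations show that the \emph{flux} $J=\langle j\rangle$ does not depend on $x$. The energy of a flow is
\begin{equation}
\mathcal E(p,j)=\oint\Big\langle Fp^2+\frac{j^2}{F}\Big\rangle dx .
\end{equation}

\begin{theorem}\label{t:var}
Let the conductances be reversible and the drift regular. The minimum energy among flows of mass $m$ and flux $J$ is $m^2\nu+J^2/\nu$. In particular,
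\begin{equation}\label{principle}
\nu=\min_{m=1,\;J=0}\mathcal E,\qquad \frac1\nu=\min_{m=0,\;J=1}\mathcal E .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Reciprocity.} Let $Q$ be the projection onto the subspace $\mathcal H_0$ of functions with zero mean in $x$. On $\mathcal H_0$ define $A=\partial_x^{-1}L$, the direct sum of the operators $L/(ik)$ over $k\ne0$. It is real and skew-adjoint. The flows are exactly the pairs
\[
p=m/\ell+q,\qquad j=Aq+\gamma(g),
\]
with $q\in D(A)$ and $\gamma\in L^2(\pi)$, and then $J=\langle\gamma\rangle$. Since $(q,Aq')+(q',Aq)=0$, any two flows satisfy
\begin{equation}\label{recip}
(p,j')+(p',j)=mJ'+m'J .
\end{equation}

\emph{Two special flows.} The operator $S=QFQ$ is bounded, self-adjoint and at least $\inf F$ on $\mathcal H_0$. The operator $\hat A=S^{-1/2}AS^{-1/2}$ is skew-adjoint, so $S\mp A=S^{1/2}(1\mp\hat A)S^{1/2}$ is invertible. Put
\begin{equation}\label{qpm}
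q_\pm=-\ell^{-1}(S\mp A)^{-1}QF,\qquad p_\pm=\ell^{-1}+q_\pm .
\end{equation}
Then $Q(\pm Fp_\pm)=Aq_\pm$, so the pairs $(p_\pm,\pm Fp_\pm)$ are flows of mass one. Call their fluxes $J_\pm$. Applying \eqref{recip} to the two flows, and to each flow with itself, gives
\begin{equation}\label{Jpm}
J_-=-J_+,\qquad (p_\pm,Fp_\pm)=J_+ .
\end{equation}

\emph{The flux $J_+$ is the rate.} Take $x_0$ uniform on the circle and independent of $g$. We first bound the density of $(x_s,g(s))$ for $s\le t$. Follow two nearby solutions backward in time. While they are on the same arc, Gronwall's inequality controls their distance. If a junction of arcs comes between them when their distance is $\delta$, it stays there for a time at most $\delta/\inf F$, so the distance grows by a bounded factor. This happens at most $C(1+t)$ times. The inverse flow thus has a deterministic Lipschitz constant, and the density relative to $dx\otimes\pi$ is at most some $C_t$.

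Let $U=\partial_x^{-1}q_-\in\mathcal H_0$. Dynkin's formula applies to its finite Fourier sums, whose coefficients lie in $D(L)$. The density bound lets us pass to the limit in $\mathcal H$, with the result
\[
\E\Big[\frac{x_t-x_0}{\ell}+U(x_t,g(t))-U(x_0,g(0))\Big]=\E\int_0^t(Fp_-+Aq_-)\,ds .
\]
The integrand depends only on $g(s)$ and has mean $-J_-$, so the right side is $tJ_+$. Also $\sup_x|U|\le\oint|q_-|\,dx$, which is in $L^2(\pi)$. The terms in $U$ are therefore bounded uniformly in $t$, and $J_+=\nu$.

\emph{Minimization.} For any flow, \eqref{recip} gives $(p_\pm,j\pm Fp)=J\pm m\nu$. By \eqref{Jpm} and the Cauchy-Schwarz inequality,
\[
(J\pm m\nu)^2\le\nu\oint\big\langle(j\pm Fp)^2/F\big\rangle\,dx .
\]
Adding the two inequalities gives $J^2+m^2\nu^2\le\nu\mathcal E$. Both are equalities for every linear combination of the two special flows, and these combinations realize every pair $(m,J)$.
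\end{proof}

Trial flows in \eqref{principle} therefore bound the rate from both sides. No value of the density at threshold or reset has to be supplied, because a flow may be discontinuous at both.

\subsection{Transfer Function}

Replace $g(t)$ by $g(t/\kappa)$. This multiplies every synaptic time constant by $\kappa$ and keeps the stationary law. Call the resulting rate $\nu(\kappa)$. The noiseless rate and the adiabatic rate \cite{MBP04} are
\begin{equation}
\nu_{\rm det}=\Big[\tau_r+\int_{V_r}^\theta\frac{dV}{\langle F\rangle}\Big]^{-1},\qquad
\nu_{\rm ad}=\Big\langle\Big[\tau_r+\int_{V_r}^\theta\frac{dV}{F}\Big]^{-1}\Big\rangle .
\end{equation}

\begin{theorem}\label{t:st}
Let the conductances be reversible and the drift mean-driven. There is a positive measure $\rho$ on $[0,\infty]$, of total mass $\nu_{\rm det}-\nu_{\rm ad}$, such that for all $\kappa>0$
\begin{equation}\label{stieltjes}
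\nu(\kappa)=\nu_{\rm ad}+\int\frac{\rho(d\omega)}{1+\kappa^2/\omega^2}.
\end{equation}
Hence $\nu_{\rm ad}\le\nu(\kappa)\le\nu_{\rm det}$, and $\nu$ is a completely monotone function of $\kappa^2$. If the drift is regular, $\rho$ has no mass at $0$ or $\infty$. The rate then decreases strictly from $\nu_{\rm det}$ to $\nu_{\rm ad}$, unless these two are equal.
\end{theorem}

\begin{proof}
First let $F$ be regular. The time change replaces $A$ by $A/\kappa$. Put $h=S^{-1/2}QF$, and let $\varrho$ be the spectral measure of $|\hat A|$ in the vector $h$. We have $\nu=\ell^{-1}(1,Fp_+)$, and only the symmetric part of a real operator contributes to its quadratic form. So \eqref{qpm} gives
\[
\ell^2\nu(\kappa)=(1,F)-\big(h,(1-\hat A/\kappa)^{-1}h\big)=(1,F)-\int\frac{\kappa^2}{\kappa^2+\omega^2}\,\varrho(d\omega).
\]
This has the form \eqref{stieltjes}, where $\rho$ is the restriction of $\varrho/\ell^2$ to $(0,\infty)$.

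The constant term is the flux obtained by putting $A=0$ in \eqref{qpm}. In that case $Fp_+$ depends only on $g$. Unit mass forces $Fp_+=(\oint dx/F)^{-1}$, whose mean is $\nu_{\rm ad}$.

To find the mass of $\rho$, note that $\ker A$ consists of the functions in $\mathcal H_0$ that depend only on $x$, and that
\[
\varrho(\{0\})=\max_{q\in\ker A}\,[\,2(F,q)-(q,Fq)\,].
\]
Writing $p=(1-q)/\ell$, we see that $\nu(0^+)$ is the minimum of $\oint\langle F\rangle p^2dx$ over functions $p(x)$ with integral one. This minimum is $\nu_{\rm det}$.

For a general mean-driven drift, let $F_k$ equal $F$ when $|g|\le k$ and $1$ otherwise. It is regular. On a bounded time interval its trajectory almost surely agrees with that of $F$ for large $k$, and the speeds are dominated by $1+\max_VF$. By \eqref{fekete}, the rates converge for every $\kappa$. The values of $\nu_{\rm det}$ and $\nu_{\rm ad}$ converge by dominated convergence. Any weak limit point of the measures $\rho_k$ on $[0,\infty]$ then satisfies \eqref{stieltjes}.
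\end{proof}

If $g$ has finitely many states, this gives a convergent method of calculation. The operator $A$ is then bounded and $\rho$ has compact support. The slow-synapse series $\nu=\sum_k\kappa^{-k}\langle Fp^{(k)}\rangle$ is obtained by quadratures from
\[
Fp^{(0)}=\Big(\oint\frac{dx}{F}\Big)^{-1},\qquad \partial_x(Fp^{(k)})=Lp^{(k-1)},\qquad\oint p^{(k)}dx=0\quad(k\ge1).
\]
By \eqref{stieltjes} its odd terms vanish, and $\kappa^2(\nu-\nu_{\rm ad})$ is a Stieltjes series in $\kappa^{-2}$. For such a series with a compactly supported measure, the $[k-1/k]$ and $[k/k]$ Pad\'e approximants converge on the positive axis from below and from above, respectively \cite{Baker}. Slow-synapse data thus determine the rate at every timescale.

\subsection{Drift of Either Sign}

The Gaussian conductances \eqref{OU} are unbounded in both directions, so the drift \eqref{model} is occasionally negative. The next theorem connects this case to the previous ones. We write $\nu[F]$ for the rate with drift $F$, and $F_+=\max(F,0)$.

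\begin{theorem}\label{t:up}
(i) For reversible conductances and any drift $F$, we have $\nu[F]\le\nu[G]$ whenever $G$ is mean-driven and $G\ge F$ on $[V_r,\theta]$. In particular,
\begin{equation}\label{upper}
\frac1\nu\ge\tau_r+\int_{V_r}^\theta\frac{dV}{\langle F_+\rangle}.
\end{equation}
For the model \eqref{model}, \eqref{OU}, $\langle F_+\rangle=\sigma(V)[\phi(z)-z\bar\Phi(z)]$ with $z=z(V)$ wherever $\sigma(V)>0$.

(ii) In that model, suppose that $\tau_r>0$, that all $\mu_i>0$, and that $W>0$ on $(-\infty,\theta]$. Multiply all $\sigma_i$ by $\epsilon$, keeping the other parameters fixed. Let $F^\circ$ equal $F$ when $g$ is in a sufficiently small fixed box $\mathcal G$ around its mean, and equal $W$ otherwise. Then $F^\circ$ is regular and $|\nu[F]-\nu[F^\circ]|\le Ce^{-c/\epsilon^2}$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
(i) Give both neurons the same input, and suppose that the $k$th spike of the $G$-neuron is no later than that of the $F$-neuron. When the $F$-neuron leaves the reset, the $G$-neuron has either fired again or has voltage at least $V_r$. In the second case, the comparison principle for scalar equations keeps it ahead until it fires. Induction gives $\nu[F]\le\nu[G]$. For \eqref{upper}, apply Theorem~\ref{t:st} to $G=\max(F,\delta)$ and let $\delta\to0$.

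(ii) Choose $\mathcal G$ so that on it $g_i\ge0$ and $F\ge c(1+\theta-V)$ for all $V\le\theta$. This is possible by continuity on a bounded voltage range, and by the leak term below that range.

While $V<V_r$, the nonnegative quantity $\log[1+(V_r-V)_+]$ decreases at rate at least $c$ if $g\in\mathcal G$. Otherwise it increases at rate at most $C(1+|g|)$. The expected fraction of time spent below $V_r$ is therefore at most $C\langle(1+|g|)\mathbf 1_{\mathcal G^c}\rangle\le Ce^{-c/\epsilon^2}$.

Consider a window of length $t\ge1$. The Gaussian tail of the supremum shows that $g$ leaves $\mathcal G$ during it with probability at most $Cte^{-c/\epsilon^2}$. If it does not, and the window does not begin with $V<V_r$, the spike counts for $F$ and $F^\circ$ differ by at most one. In every case they differ by at most $1+t/\tau_r$. Averaging over the position of the window gives $|\nu[F]-\nu[F^\circ]|\le1/t+Cte^{-c/\epsilon^2}$. Take $t=e^{c/(2\epsilon^2)}$.
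\end{proof}

\subsection{Capacity}

We now construct the function that describes the high-conductance limit. Let $X_i$ be independent stationary Ornstein-Uhlenbeck processes of mean zero, variance one and time constants $\tau_i$. For $c_i\ge0$ with $\sum c_i=1$, put
\begin{equation}
Y=\sum_i\sqrt{c_i}\,X_i,\qquad R(t)=\sum_ic_ie^{-t/\tau_i},\qquad\frac1{\tau_*}=\sum_i\frac{c_i}{\tau_i}.
\end{equation}
Thus $R$ is the correlation function of $Y$. From now on $\pi$ and $L$ refer to $X$.

Let $M_{T,z}(t)$ be the largest number of times in $(0,t)$, at least $T$ apart, at which $Y>z$. Two such collections in adjacent intervals can be joined after deleting one point. So \eqref{fekete} applies to $\E M_{T,z}$, and we define
\[
\Capa_T(z)=\lim_{t\to\infty}\E M_{T,z}(t)/t .
\]
This is the rate of a counter with dead time $T$. We also set
\begin{equation}
B=\int_0^Te^{tL}dt,\qquad B^{-1}=\beta(-L),\qquad\beta(x)=\frac{x}{1-e^{-Tx}} .
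\end{equation}
Since $1/T+x/2\le\beta(x)\le1/T+x$, the form $\langle uB^{-1}u\rangle$ is finite exactly on the Gaussian Sobolev space $H^1(\pi)$.

\begin{theorem}\label{t:cap}
Let $\mathcal S=\{Y>z\}\subset\mathbb R^n$. Then
\begin{equation}\label{cap}
\Capa_T(z)=\min_{u=1\text{ on }\mathcal S}\langle uB^{-1}u\rangle=\sup_{j\in L^2(\mathcal S)}\big[2\langle j\rangle-\langle jBj\rangle\big],
\end{equation}
where $j$ is extended by zero outside $\mathcal S$. The capacity is continuous in $z$ and $T>0$. At fixed $c_1,\dots,c_n$ it is nonincreasing in each $\tau_i$ separately.
\end{theorem}

\begin{proof}
Sample $Y$ at independent Poisson times of rate $\lambda$. Register a sample if $Y>z$ and nothing was registered during the preceding time $T$. This greedy rule selects a largest $T$-separated set among the samples with $Y>z$, so \eqref{fekete} applies to its mean count. Call its rate $\nu_\lambda$.

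The set $\{s\in(0,t):Y_s>z\}$ is open. Any $T$-separated subset can therefore be perturbed to have gaps larger than $T$, and then approximated by samples. Hence the count tends to $M_{T,z}(t)$ as $\lambda\to\infty$. It is bounded by $1+t/T$, so $\nu_\lambda\to\Capa_T(z)$.

Let $a_t$ be the probability, conditional on $X_t$, that the counter is ready at time $t$. Put $j_t=\lambda\mathbf 1_{\mathcal S}a_t$, with $j_t=0$ for $t<0$. At most one point is registered in $(t-T,t)$. For bounded $\psi$, the Markov property gives
\[
\langle\psi(1-a_t)\rangle=\int_0^T\langle j_{t-s}\,e^{sL}\psi\rangle\,ds .
\]
By reversibility, $1-a_t=\int_0^Te^{sL}j_{t-s}\,ds$. The average $\bar j$ of $j_s$ over $[0,t]$ thus satisfies $\bar j/\lambda+B\bar j=1+O(1/t)$ uniformly on $\mathcal S$. Since $B\ge0$, it converges in $L^2(\mathcal S)$ to the unique solution $j^\lambda$ of $j/\lambda+Bj=1$ on $\mathcal S$. Consequently
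\[
\nu_\lambda=\langle j^\lambda\rangle=\max_{j\in L^2(\mathcal S)}\big[2\langle j\rangle-\langle jBj\rangle-\lambda^{-1}\langle j^2\rangle\big].
\]
Letting $\lambda\to\infty$ proves the second formula in \eqref{cap}.

If $u=1$ on $\mathcal S$, then $2\langle j\rangle-\langle jBj\rangle=2\langle ju\rangle-\langle jBj\rangle\le\langle uB^{-1}u\rangle$. Conversely, $u_\lambda=Bj^\lambda$ satisfies
\[
\langle u_\lambda B^{-1}u_\lambda\rangle+\lambda\langle\mathbf 1_{\mathcal S}(1-u_\lambda)^2\rangle=\nu_\lambda .
\]
A weak limit point of $u_\lambda$ in $H^1(\pi)$ equals one on $\mathcal S$ and has energy at most $\Capa_T(z)$. This proves the first formula.

In the supremum we may restrict $j$ to have compact support in $\mathcal S$. In the minimum, $1-u$ can be approximated by smooth functions with compact support in $\{Y<z\}$, by cutting off, translating and smoothing. Both kinds of trial function stay admissible when $z$ changes slightly, and their values are continuous in $T$. The capacity is thus both lower and upper semicontinuous.

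Finally, the Hermite basis diagonalizes $-L$ with eigenvalues $\sum k_i/\tau_i$, and $\beta$ is increasing. This gives the monotonicity.
\end{proof}

\subsection{Evaluation of the Capacity}

\begin{theorem}\label{t:ev}
(i) For all parameters,
\begin{align}
\Capa_T(z)&\ge\bigg[\int_0^T\frac{\exp\{z^2R(t)/[1+R(t)]\}}{\sqrt{1-R(t)^2}}\,dt\bigg]^{-1},\label{low}\\
\frac{\bar\Phi(z)}T\le\Capa_T(z)&\le\frac{\bar\Phi(z)}T+\frac{\phi(z)}{\tau_*}\bigg(\frac z2+\sqrt{\frac{z^2}4+\frac{\tau_*}T}\bigg).\label{high}
\end{align}
In particular, $\Capa_T(z)\sim z\phi(z)/\tau_*$ as $z\to\infty$ with the other parameters fixed.

(ii) As $T\to0$ with the other parameters fixed,
\begin{equation}\label{shift}
T\Capa_T(z)=\bar\Phi\Big(z-|\zeta(\tfrac12)|\sqrt{\frac{T}{\pi\tau_*}}\Big)+o(\sqrt T),
\end{equation}
where $\zeta$ is the Riemann zeta function.
\end{theorem}

The tail in (i) agrees with the classical rate of high excursions of $Y$ \cite{Pickands}. In (ii) we use a known constant \cite{Siegmund,Chang}: the first ladder height $H$ of a standard Gaussian random walk satisfies $\E H^2/(2\E H)=|\zeta(\frac12)|/\sqrt{2\pi}$.

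\begin{proof}
(i) Optimizing over multiples of $j$ in \eqref{cap} gives $\Capa_T\ge\langle j\rangle^2/\langle jBj\rangle$. For $j=\mathbf 1_{\mathcal S}$, the inequality $B\le T$ yields the left side of \eqref{high}. For $j=\mathbf 1_{\{z<Y<z+\delta\}}$, the bivariate Gaussian density yields \eqref{low} as $\delta\to0$. The time integrand is dominated by $Ct^{-1/2}$.

For the upper bound, put $a=\tau_*/T$ and $D_a(y)=\int_0^\infty k^{a-1}e^{ky-k^2/2}dk$. Then $D_a'=D_{a+1}$ and $D_a''-yD_a'=aD_a$. Take $u=U(Y)$ with $U(y)=\min\{1,D_a(y)/D_a(z)\}$. Integration by parts gives
\[
\langle uB^{-1}u\rangle\le\frac{\langle U^2\rangle}T+\frac{\langle U'^2\rangle}{\tau_*}=\frac{\bar\Phi(z)}T+\frac{\phi(z)}{\tau_*}\,r,\qquad r=\frac{D_{a+1}(z)}{D_a(z)} .
\]
The Cauchy-Schwarz inequality $D_{a+1}^2\le D_aD_{a+2}$ implies $r^2\le zr+a$, which proves \eqref{high}.

As $z\to\infty$, the integral in \eqref{low} is asymptotic to
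\[
e^{z^2/2}\int_0^\infty e^{-z^2t/(4\tau_*)}(2t/\tau_*)^{-1/2}dt=\frac{\tau_*}{z\phi(z)} .
\]
The two bounds therefore agree in this limit.

(ii) \emph{Reduction to one channel.} Write $\Capa^{(b)}$ for the capacity with a single time constant $1/b$. If $U=\sum U_kh_k$ in normalized Hermite polynomials, then $\langle U(Y)e^{tL}U(Y)\rangle=\sum U_k^2R(t)^k$.

The function $R$ is log-convex, so $R(t)\le e^{-b't}$ on $[0,T]$, where $b'=-T^{-1}\log R(T)\to1/\tau_*$. Using functions of $Y$ in the supremum in \eqref{cap} gives $\Capa_T\ge\Capa_T^{(b')}$.

In the other direction, $R(t)^k=\E e^{-t\Sigma_k}$, where $\Sigma_k$ is a sum of $k$ independent variables equal to $1/\tau_i$ with probability $c_i$. Hence $\langle U(Y)B^{-1}U(Y)\rangle=\sum U_k^2\,\E\beta(\Sigma_k)$. Now $x\beta''(x)$ is bounded uniformly in $x$ and $T$, while $\Sigma_k\ge ck$ and $\operatorname{Var}\Sigma_k\le Ck$. Taylor's formula gives $\E\beta(\Sigma_k)\le\beta(k/\tau_*)+C$. The one-channel minimizer has $\langle U^2\rangle\le T\Capa_T^{(1/\tau_*)}\le1$, so $\Capa_T\le\Capa_T^{(1/\tau_*)}+C$.

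It remains to prove \eqref{shift} for one channel, where $T\Capa_T^{(b)}$ depends only on $z$ and $bT$.

\emph{One channel.} Consider the counter that registers at the first time after its dead time at which $Y\ge z$. Its rate lies between $\Capa_T(z)$ and $\Capa_T(z-\delta)$ for every $\delta>0$, so it equals $\Capa_T(z)$.

Start with a count at $Y_0=z$. Let $K$ be the first $k\ge1$ with $Y_{kT}<z$, and let $\Delta=z-Y_{KT}$. A renewal cycle consists of $K$ counts with their dead times, followed by a return to $z$. The mean duration of that return is $b^{-1}\E\int_{z-\Delta}^z(\Phi/\phi)\,dy$. To compute $\E K$, use
\[
\Psi(y)=\frac1b\int_z^y\frac{\bar\Phi}{\phi}\,dy'=\frac1b\int_0^\infty(e^{-kz}-e^{-ky})e^{-k^2/2}\frac{dk}k .
\]
The semigroup $e^{TL}$ maps $e^{-ky-k^2/2}$ to the same function with $k$ replaced by $ke^{-bT}$. Frullani's integral then gives $e^{TL}\Psi=\Psi-T$, so $\Psi(Y_{kT})+kT$ is a martingale. Stop it at $K\wedge k$ and let $k\to\infty$. The term $\E[\Psi(Y_{kT});K>k]$ vanishes, because $K<\infty$ almost surely and $0\le\Psi(y)\le C(y-z)$ for $y\ge z$. Monotone convergence gives $T\E K=-\E\Psi(z-\Delta)$. By the renewal-reward theorem,
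\begin{equation}\label{ratio}
T\Capa_T^{(b)}(z)=\frac{\E\int_{z-\Delta}^z(\bar\Phi/\phi)\,dy}{\E\int_{z-\Delta}^z(1/\phi)\,dy}.
\end{equation}

Put $\epsilon^2=1-e^{-2bT}$. As $T\to0$, the sequence $(Y_{kT}-z)/\epsilon$ converges to a standard Gaussian walk, so $\Delta/\epsilon$ converges in law to $H$. Given $K$ and the preceding position, $\Delta/\epsilon$ is the overshoot of a standard normal variable over a level that is at least $-1$ for small $T$. It therefore has uniform Gaussian tails. Expanding \eqref{ratio} gives
\[
T\Capa_T^{(b)}(z)=\bar\Phi(z)+\epsilon\,\phi(z)\frac{\E H^2}{2\E H}+o(\epsilon),
\]
which is \eqref{shift}.
\end{proof}

\section{Conductance-Based Integrate-and-Fire Neuron}\label{s:ohm}

\subsection{High-Conductance Limit}

We return to Poisson input, with no diffusion approximation. Let all channels be ohmic. The effective membrane time constant is $\tau=\tau_L/(1+\sum\mu_i)$.

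\begin{theorem}\label{t:ohm}
Consider a sequence of Poisson-driven ohmic neurons in which only the weights $w_i$ and the rates $\lambda_i$ vary. Suppose that every $\lambda_i\to\infty$, that $\tau\to0$, and that
\[
z(\theta)\to z\in\mathbb R,\qquad c_i(\theta)\to c_i,\qquad\tau_r+\tau\log\frac{\theta-V_r}{\tau\sigma(\theta)}\to T\in(0,\infty).
\]
Then $\nu\to\Capa_T(z)$.
\end{theorem}

For example, if $\tau_r>0$, the rates are of order $\Lambda$, and the weights are of order $1$, $1/\log\Lambda$ or $\Lambda^{-1/2}$, then $T=\tau_r$.

By the functional central limit theorem for Poisson processes, the standardized conductances converge in law to independent Ornstein-Uhlenbeck processes. On a fixed window $[0,t]$, Skorokhod's representation lets us assume that the convergence is almost sure and uniform. We absorb the signs of the $f_i$ into the $X_i$. The following lemma turns information on finite windows into a statement about rates.

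\begin{lemma}\label{l:win}
Suppose that for every $t$ and every small $\delta>0$, almost surely, the following hold late enough in the sequence, for all initial states of the neuron that are refractory or have $V\ge E_{\min}$.

(a) Each complete interspike interval in $[0,t]$ contains a marked time at which $Y>z-\delta$, and these marks are at least $T-\delta$ apart.

(b) If $s\in[T+\delta,t]$ and $Y_s>z+\delta$, there is a spike in $(s-T-\delta,s]$.

Suppose also that the largest spike counts on $[0,t]$, over these initial states, are uniformly integrable. Then $\nu\to\Capa_T(z)$.
\end{lemma}

\begin{proof}
By (a), the count on $[0,t]$ is at most $M_{T-\delta,z-\delta}(t)+2$. By (b), it is at least $M_{T+\delta,z+\delta}(t)-1$. The smallest and largest counts over initial states depend only on the conductances in the window. By stationarity, their means divided by $t$ bound the long-run rate. Passing to the limit in these means and using \eqref{fekete} gives
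\[
\Capa_{T+\delta}(z+\delta)-\frac2t\le\liminf\nu\le\limsup\nu\le\Capa_{T-\delta}(z-\delta)+\frac3t .
\]
Let $t\to\infty$ and then $\delta\to0$, using the continuity in Theorem~\ref{t:cap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ohm}]
Put $y=(\theta-V)/[\tau\sigma(\theta)]$ and $T_0=T-\tau_r$. Outside refractory periods,
\begin{equation}\label{y}
\tau\frac{dy}{dt}=-\Gamma_t\,y-Z_t,\qquad\Gamma_t=\frac{1+\sum g_i}{1+\sum\mu_i},\qquad Z_t=\frac{F(\theta,g)}{\sigma(\theta)} .
\end{equation}
Here $\Gamma\to1$ and $Z\to Y-z$ uniformly. A spike occurs when $y$ reaches zero. Since every $\lambda_i\to\infty$, we have $\tau\sigma(\theta)\to0$. The reset value $y_r$ therefore tends to infinity, with $\tau\log y_r\to T_0$. Moreover $y\le Cy_r$ at all times.

For (a), mark the spike that ends each interval. Just before a spike $Z\ge0$, so $Y>z-\delta$ there. At a time $s$ after release from the reset, \eqref{y} gives $y=y_re^{-(1+o(1))s/\tau}+O(1)$. This is positive for $0\le s\le T_0-\delta$, so the marks are at least $T-\delta$ apart.

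For (b), suppose there is no spike in $(s-T-\delta,s]$. Then \eqref{y} holds during the last $T_0+\delta$ units of time. The contribution of the initial value tends to zero, and the rest converges to $z-Y_s$. Thus $y_s<0$ late in the sequence, a contradiction.

If $\tau_r>0$, the counts are at most $1+t/\tau_r$ and the lemma applies. If $\tau_r=0$, let $\Xi=\sup_{[0,t]}(1+\Gamma+|Z|)$. It is bounded in $L^2$ along the sequence, by Doob's inequality for the compensated Poisson processes. From $|\tau\dot y|\le\Xi(1+y)$, each interspike interval is at least $\tau\log(1+y_r)/\Xi$, and the numerator tends to $T>0$. The counts are therefore at most $1+Ct\,\Xi$, and the lemma applies again.
\end{proof}

\subsection{Comparison with Fox Theory}

With the effective time-constant approximation and zero density at threshold, Ref.~\cite{Becker} obtains
\begin{equation}\label{fox}
\frac1{\nu_{\rm Fox}}=\tau_r+\tau\sqrt\pi\int_{(V_r-\mu)/\sigma_V}^{(\theta-\mu)/\sigma_V}e^{x^2}(1+\erf x)\,dx .
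\end{equation}
Here $\mu$ is the zero of $W$, and $\sigma_V^2=\sum_i\tau^2\tau_i\sigma_i^2f_i(\mu)^2/(\tau+\tau_i)$.

First take $\mu>\theta$ and weak Gaussian noise, with the time constants fixed. Expanding \eqref{fox} gives
\[
\frac1{\nu_{\rm Fox}}=\frac1{\nu_{\rm det}}-\frac{\tau\sigma_V^2}4\Big[\frac1{(\mu-\theta)^2}-\frac1{(\mu-V_r)^2}\Big]+O(\sigma_V^4).
\]
So \eqref{fox} predicts that noise raises the rate at order $\sigma_V^2$. By \eqref{upper}, the true rate exceeds $\nu_{\rm det}$ by at most $Ce^{-c/\sigma_V^2}$.

Now take the limit of Theorem~\ref{t:ohm}. Then $\sigma_V\sim\sqrt2\,\tau\sigma(\theta)$, provided that no $E_i$ equals $\theta$, and the upper limit in \eqref{fox} tends to $z/\sqrt2$. The integrand behaves as $1/(\sqrt\pi|x|)$ at $-\infty$. Consequently
\[
\nu_{\rm Fox}\to1/T\quad\text{for every }z .
\]
The true limit $\Capa_T(z)$ takes every value between $0$ and $1/T$. Formula \eqref{fox} is thus saturated across the whole transition region, and its own transition lies at weaker drive. This is consistent with the early, sharp step that Ref.~\cite{Becker} reports at strong inhibition. Both comparisons concern \eqref{fox}. We make no claim about the double integration procedure of that paper.

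\section{NMDA Integrate-and-Fire}\label{s:nmda}

A voltage-dependent block can make the mean drift nonmonotone, so that the hardest voltage to cross lies below threshold. The limit keeps its form if the statistics \eqref{stats} are evaluated at that voltage.

\begin{theorem}\label{t:nmda}
Consider the Poisson-driven neuron \eqref{model} with arbitrary gating functions, fixed weights and $\tau_r>0$. Let $\Lambda\to\infty$ with $\lambda_i/\Lambda\to r_i>0$. Suppose that
\[
W_0(V)=\sum_ir_iw_i\tau_if_i(V)
\]
is positive on $[E_{\min},\theta]$ except for a single zero $V_*\in(V_r,\theta]$, at which the $f_i$ do not all vanish. Let $V_\Lambda$ minimize $W$ on $[E_{\min},\theta]$, and suppose that $z(V_\Lambda)\to z\in\mathbb R$. Then
\[
\nu\to\Capa_{\tau_r}(z),\qquad\text{with}\quad c_i\propto r_iw_i^2\tau_if_i(V_*)^2 .
\]
\end{theorem}

\begin{proof}
We check Lemma~\ref{l:win} with $T=\tau_r$. The counts are at most $1+t/\tau_r$. Since $W/\Lambda\to W_0$ uniformly, $V_\Lambda\to V_*$. Also $\sigma(V_\Lambda)$ is of order $\sqrt\Lambda$, and $F(V_\Lambda,g)/\sigma(V_\Lambda)\to Y-z$ uniformly on $[0,t]$.

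For (a), mark the first time after each reset at which $V=V_\Lambda$. Just before that time the drift at $V_\Lambda$ is nonnegative, so $Y>z-\delta$. A refractory period separates successive marks.

For (b), uniform continuity gives $h\in(0,\delta)$ such that $Y>z+\delta/2$ on $[s-h,s]$ whenever $Y_s>z+\delta$. Since $W(V)\ge W(V_\Lambda)$, for $|V-V_*|\le\eta$ we have
\[
\frac{F(V,g)}{\sigma(V_\Lambda)}\ge Y-z-C\eta\sup_{[0,t]}|X|-o(1).
\]
For small enough $\eta$ this exceeds $\delta/4$ on $[s-h,s]$. At the other voltages, $W\ge c_\eta\Lambda$ with $c_\eta>0$, while the fluctuations are $O(\sqrt\Lambda)$. Thus $F\ge c\delta\sqrt\Lambda$ on all of $[E_{\min},\theta]$ during $[s-h,s]$. If there is no spike in $(s-\tau_r-\delta,s-h]$, the neuron is not refractory at time $s-h$. For large $\Lambda$ it then fires before $s$.
\end{proof}

The validity condition of Fox theory reads $1-\tau_i(W'-Wf_i'/f_i)>0$ \cite{Fox,Becker}. For smooth gating functions and $V_*<\theta$, it always fails at large $\Lambda$. Indeed, if $f_i(V_*)\ne0$, then $W_0/|f_i|$ has positive slope somewhere just above $V_*$, and there the left side tends to $-\infty$. Theorem~\ref{t:nmda} covers this case without any regularization.

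\section{Conclusion}

We have characterized the transfer function of a neuron with many channels and finite timescales by minimum principles in two regimes. For reversible conductances and a regular positive drift, the principles are exact at every timescale, and slowing all synapses together at fixed stationary law cannot raise the rate. For Poisson input at high conductance, with a nonzero dead time and one bottleneck, the transition from silence to firing is given by $\Capa_T(z)$. The nonlinearity of the channels enters only through the position of the bottleneck and the statistics \eqref{stats} evaluated there.

When the dead time is short compared with the synaptic time constants, \eqref{shift} is a closed formula with no fitted parameters. It lowers the adiabatic threshold by about $0.824\sqrt{T/\tau_*}$ standard deviations. This resembles the upward shift for fast synapses \cite{BrunelSergi,Fourcaud}, but here it holds for any number of channels, which enter through the weighted harmonic mean $\tau_*$.

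The general problem is not fully solved. When the drive is subthreshold and the membrane is as slow as the synapses, we have only the upper bounds of Theorem~\ref{t:up}. The obstacle is that $\mathcal E$ is no longer positive when the drift changes sign. Theorems~\ref{t:var} and \ref{t:st} also do not cover shot noise or synaptic rise times, which are not reversible. Finally, Theorem~\ref{t:nmda} excludes several simultaneous bottlenecks, where the neuron can remember which of them it has already passed.

\end{document}
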